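# Laplace transform estimation of volatility when the sampling times may anticipate the price

Claude

*Autonomous unpublished manuscript*

*JEL Classification:* C14, C58

*Keywords:* Laplace transform; Convolution; Spot volatility; Endogenous sampling; Minimax rate

## Abstract

The convolution formula for the Laplace transform of volatility is extended to observation times that may depend on the whole path of a Brownian semimartingale. Under moment conditions, it holds uniformly over all grids of mesh $\rho$ if the span and the convolution frequency $R$ diverge and $R\rho\to0$. For Brownian motion the last condition is necessary.

On a fixed interval, with bounded coefficients and a variance that is $\beta$-Hölder in mean, the minimax error is determined when sampling decisions may look $\lambda$ time units ahead. The upper and lower bounds match up to constants, except for an iterated-logarithmic gap when $\rho/\log^2(1/\rho)<\lambda<\rho$. For $\beta=1/2$, the classical spot volatility rate $\rho^{1/4}$ survives if and only if $\lambda\log(1/\rho)=O(\rho^{3/2})$, and the rate is $\rho^{1/6}$ once $\lambda\ge\rho$. The Laplace estimator, tuned with $(\rho,\lambda,\beta)$, attains the upper bound. With continuous volatility and tuning that makes the biases negligible, it is asymptotically mixed normal, with a variance free of the grid.

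## 1. Introduction

Integral transforms of returns give access to volatility without numerical differentiation. Dzhaparidze and Spreij (1994) recovered the quadratic variation of a semimartingale from its periodogram, and Malliavin and Mancino (2002, 2009) built the Fourier estimator on a convolution formula. Curato, Mancino and Recchioni (2018), henceforth CMR, proved that the Bohr convolution of the Laplace transform of returns converges in probability to the Laplace transform of volatility. They derived a spot estimator from this identity and proved its asymptotic normality for equispaced data without leverage.

The limit theory of such methods is well developed when the sampling times carry no information about future prices. Clément and Gloter (2011) and Chen (2019) treat irregular and asynchronous data. For equispaced data, Mancino et al. (2022) reach the rate $n^{1/4}$ for the Fourier spot estimator with leverage, and Figueroa-López and Wu (2022) do so for kernel estimators. Endogenous times are studied for realized variance by Fukasawa (2010) and Li et al. (2014), who require them to be stopping times.

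That requirement fails when a record is kept or discarded in the light of later prices. This happens with two-sided cleaning filters (Barndorff-Nielsen et al., 2009) and with data that record turning points. Sums of squared returns then lose their meaning: along path-dependent partitions, those of Brownian motion can be given any prescribed increasing limit (Davis et al., 2018). To our knowledge, the attainable accuracy for such data has not been determined.

We first strengthen the convolution theorem of CMR. Under their moment condition alone, we bound the error simultaneously for all grids of mesh $\rho$. The bound vanishes when the span and $R$ diverge and $R\rho\to0$, and this last condition cannot be relaxed.

We then measure anticipation by a look-ahead $\lambda$, and set $\mu=\lambda\log(e\rho/\lambda)$ for $\lambda\le\rho$ and $\mu=\rho$ otherwise. On a fixed interval, for bounded coefficients and a variance that is $\beta$-Hölder in mean, the suitably tuned Laplace estimator has error of order
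$$\rho^{\beta/(2\beta+1)}+\mu^{\beta/(4\beta+1)} .$$
No estimator does better, apart from a possible power of $\log\log(1/\rho)$ in a narrow range of $\lambda$. Finally, for continuous volatility and $R\rho\to0$, with negligible smoothing and look-ahead biases, we prove a central limit theorem that needs neither equispaced data nor the absence of leverage.

The upper bounds start from the Itô decomposition used by Malliavin and Mancino (2009) and CMR. The lower bound uses Le Cam's two-point method (Tsybakov, 2009) and a confined diffusion similar to the taboo process of Knight (1969). Its new ingredient is a coupling under which two prices with different volatilities meet in every short time window. Sampling at the meeting times makes the two data sets identical.

Section 2 treats the convolution formula and Section 3 the spot estimator. Section 4 compares it with the realized estimator, and Section 5 concludes. Proofs are given in Appendix A and auxiliary lemmas in Appendix B.

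## 2. The Laplace transform of volatility on arbitrary grids

On a filtered space satisfying the usual conditions, let
$$dp(t)=\sigma(t)\,dW(t)+b(t)\,dt,\qquad t\le0,$$
where $W$ is a Brownian motion and $\sigma,b$ are progressively measurable. In this section we assume only:

**(H.1):** $E\int_{-\infty}^0e^{\alpha t}(\sigma^4(t)+b^2(t))\,dt<\infty$ for every $\alpha>0$.

A *grid* of $[-T,0]$ is a finite set $\mathcal G=\{-T=t_0<\dots<t_n=0\}$. Its mesh is $\max_i(t_{i+1}-t_i)$. Put $\delta_i(p)=p(t_{i+1})-p(t_i)$, $\mathcal L_{\mathcal G}(z)=\sum_ie^{zt_i}\delta_i(p)$ and $\varphi(x)=\sin x/x$. The discrete Bohr convolution is
$$B_R^{\mathcal G}(v)=\frac1{2R}\int_{-R}^R\mathcal L_{\mathcal G}(a+\mathrm is)\overline{\mathcal L_{\mathcal G}(a+\mathrm is+\mathrm iv)}\,ds
=\sum_{i,j}\delta_i(p)\delta_j(p)e^{a(t_i+t_j)-\mathrm ivt_j}\varphi(R(t_i-t_j)).$$
Its target is the Laplace transform
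$$\Lambda_T(v)=\int_{-T}^0e^{(2a-\mathrm iv)t}\sigma^2(t)\,dt .$$

Below, $\sup_{\mathcal G}$ runs over all grids of $[-T,0]$ with mesh at most $\rho$. It is measurable, because $B_R^{\mathcal G}(v)$ is continuous in the grid points for each $n$.

**Theorem 2.1.** *Fix $a>0$ and $v\in\mathbb R$.*

*(i) Under (H.1), there is a constant $C$ such that, for $R,T\ge1$ and $R\rho\le1$,*
$$E\Big[\sup_{\mathcal G}\big|B_R^{\mathcal G}(v)-\Lambda_\infty(v)\big|\Big]\le C\Big(\frac1{\sqrt R}+\sqrt{R\rho}+e^{-aT}\Big).$$

*(ii) Let $p=W$, and let $R,T\to\infty$ along a sequence for which $R\rho\not\to0$. Then $\sup_{\mathcal G}|B_R^{\mathcal G}(0)-\Lambda_\infty(0)|$ does not tend to zero in probability.*

**Remark 2.2.** The supremum is inside the expectation, so the grid may be chosen after the whole path is known. Letting $\rho\to0$ and $T\to\infty$ in (i) gives Theorem 2.1 of CMR, without their continuity assumption. Part (ii) shows that a tuning with $R\rho\to c>0$, as in their Theorem 3.1, does not give uniform convergence.

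## 3. The Laplace estimator under look-ahead

From now on $T>0$, $a\ge0$, $v\in\mathbb R$ and $t\in(-T,0)$ are fixed. Let $\sigma_a^2(t)=e^{2at}\sigma^2(t)$ and $u_h(x)=h^{-1}(1-|x|/h)^+$. The estimator of CMR is
$$\widehat\sigma_a^2(t)=\sum_{i,j}\delta_i(p)\delta_j(p)\,e^{a(t_i+t_j)}\varphi(R(t_i-t_j))\,u_h(t-t_j). \tag{1}$$

Grids are now random. We set $t_i=0$ for $i\ge n$, and let $\mathcal F_s$ be the full $\sigma$-field for $s>0$.

**Definition 3.1.** A grid has *look-ahead* $\lambda\in[0,\infty]$ if $\{t_i\le s\}\in\mathcal F_{s+\lambda}$ for all $i$ and $s$.

Thus $\lambda=0$ describes stopping times, and $\lambda=\infty$ imposes no restriction. The cost of anticipation is measured by
$$\mu=\begin{cases}\lambda\log(e\rho/\lambda),&0\le\lambda\le\rho,\\ \rho,&\lambda\ge\rho,\end{cases}$$
with $\mu=0$ for $\lambda=0$. Always $\mu\le\rho$.

### 3.1. Optimal rates

Fix $L\ge2$ and $\beta\in(0,1]$, and consider these conditions on $[-T,0]$:

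**(H.2):** $|\sigma|\le L$ and $|b|\le L$;

**(H.3):** $E|\sigma^2(x)-\sigma^2(y)|\le L|x-y|^\beta$ for all $x,y$.

Let $\mathcal M(\rho,\lambda)$ be the class of all models that satisfy (H.2)–(H.3) and whose grid has mesh at most $\rho$ and look-ahead $\lambda$. A model consists of the filtered space, the price and the grid. Define
$$r(\mu)=\rho^{\frac\beta{2\beta+1}}\vee\mu^{\frac\beta{4\beta+1}},\qquad r_0(\mu)=\rho^{\frac12}\vee\mu^{\frac14}.$$
In the next two theorems, $\rho$ is smaller than some $\rho_0>0$. Neither $\rho_0$ nor the constants $c,C>0$ depend on $\rho$ or $\lambda$.

**Theorem 3.2.** *With $h=r(\mu)^{1/\beta}$ and $R=r(\mu)^{-2-1/\beta}$,*
$$\sup_{\mathcal M(\rho,\lambda)}E|\widehat\sigma_a^2(t)-\sigma_a^2(t)|\le C\,r(\mu).$$
*With $R=r_0(\mu)^{-2}$,*
$$\sup_{\mathcal M(\rho,\lambda)}E|B_R^{\mathcal G}(v)-\Lambda_T(v)|\le C\,r_0(\mu).$$

For the converse, put $\underline\mu=\lambda$ if $\rho/\log^2(1/\rho)<\lambda<\rho$, and $\underline\mu=\mu$ otherwise.

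**Theorem 3.3.** *For every measurable function $\widehat\theta$ of the data $(t_i,p(t_i))_{i\le n}$,*
$$\sup_{\mathcal M(\rho,\lambda)}P\big(|\widehat\theta-\sigma_a^2(t)|\ge c\,r(\underline\mu)\big)\ge\frac14,\qquad
\sup_{\mathcal M(\rho,\lambda)}P\big(|\widehat\theta-\Lambda_T(v)|\ge c\,r_0(\underline\mu)\big)\ge\frac14 .$$
*Both bounds hold already on the subclass with $b=0$ and deterministic Lipschitz volatility.*

**Remark 3.4** (Cost of look-ahead)**.** The two theorems match up to constants whenever $\underline\mu=\mu$. In the remaining range, $\mu/\underline\mu\le\log(e\log^2(1/\rho))$, and we have not closed this gap. For $\beta=1/2$ the minimax rates are as follows.

| Look-ahead | Laplace transform | Spot volatility |
|---|---|---|
| $\lambda=0$ | $\rho^{1/2}$ | $\rho^{1/4}$ |
| $\lambda=\rho^\kappa$, $\kappa>1$ | $\rho^{1/2}\vee(\rho^\kappa\log\frac1\rho)^{1/4}$ | $\rho^{1/4}\vee(\rho^\kappa\log\frac1\rho)^{1/6}$ |
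| $\lambda\ge\rho$ | $\rho^{1/4}$ | $\rho^{1/6}$ |

The classical rate is retained exactly when $\lambda\log(1/\rho)=O(\rho^2)$ for the transform, and exactly when $\lambda\log(1/\rho)=O(\rho^{3/2})$ for spot volatility. A look-ahead of one mesh length costs as much as knowledge of the entire path.

### 3.2. Asymptotic properties

We now fix the price process and replace (H.2)–(H.3) by:

**(H.2)′:** almost surely, $\sigma$ is continuous and $b$ is bounded on $[-T,0]$.

Consider a sequence of grids with mesh at most $\rho$ and look-ahead $\lambda$. The numbers $\rho,\lambda,R,h$ are deterministic and vary along the sequence, subject to
$$R\ge e,\qquad R\rho\le1,\qquad Rh\ge\log^2R. \tag{2}$$
Put $\omega(h)=\sup_{|x-t|\le h}|\sigma_a^2(x)-\sigma_a^2(t)|$.

**Theorem 3.5.** *Assume (H.2)′ and (2), and let $h\to0$.*

*(i) If $R\mu\log R\to0$, then $\widehat\sigma_a^2(t)\to\sigma_a^2(t)$ in probability.*

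*(ii) If $R\rho\to0$, $R^2h\mu\to0$, and $\sqrt{Rh}\,\omega(h)\to0$ in probability, then, stably in law,*
$$\sqrt{Rh}\,\big(\widehat\sigma_a^2(t)-\sigma_a^2(t)\big)\to\mathcal N\Big(0,\frac{4\pi}3\sigma_a^4(t)\Big).$$

**Remark 3.6** (Asymptotic variance)**.** No feature of the grid enters the limit. On $\{\sigma(t)\neq0\}$, division by $\widehat\sigma_a^2(t)$ therefore gives confidence intervals without a model for the sampling times.

**Remark 3.7** (Bandwidth selection)**.** Suppose that $\omega(h)=O_P(h^\beta)$, and write $r=r(\mu)$. Any rate $q$ with $qr\to0$ and $q/\log(1/r)\to\infty$ is attained in (ii) by taking $h=r^{1/\beta}$ and $R=q^2/h$.

CMR assume $\omega(h)=O_P(\sqrt{h\log(1/h)})$ and obtain the rate $n^{1/4}(\log n)^{-1/2}$. Under that assumption, take $\rho\asymp1/n$, $R=n/\log\log n$ and $h=(n\log n)^{-1/2}$. Then (ii) gives the faster rate $n^{1/4}(\log n)^{-1/4}(\log\log n)^{-1/2}$, for arbitrary stopping times and with leverage.

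We do not claim a limit law at the exact minimax rate. For the Fourier estimator on equispaced data, such a law is given by Mancino et al. (2022).

## 4. Comparison with the realized estimator

An exact calculation shows that the cross terms in (1) matter even without microstructure noise. Let $p=W$ and $a=0$, and divide time into cells of length $\rho$. Record all endpoints. Record the midpoint of a cell only when its two half-cell returns $x,y$ have opposite signs. This grid has look-ahead $\rho/2$.

Each cell contributes $x^2+y^2+2(xy)^+$ to the sum of squared returns. These contributions are independent, with mean $\rho(1+1/\pi)$ and variance $O(\rho^2)$. Hence, as $h\to0$ and $\rho/h\to0$,
$$\sum_iu_h(t-t_i)\,\delta_i(p)^2\to1+\frac1\pi\quad\text{in probability}.$$
The triangular kernel realized estimator, which is the diagonal part of (1), is thus inconsistent. By Theorem 3.2 with $\beta=1/2$, the full estimator has error $O_P(\rho^{1/6})$ on the same data.

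## 5. Conclusions

The Laplace method needs no probabilistic assumption on the sampling times, provided the convolution frequency is kept well below the inverse mesh. Under (H.2)–(H.3) it is rate-optimal at every level of look-ahead, up to the gap in Remark 3.4. Its tuning uses $\beta$ and upper bounds on $\rho$ and $\lambda$, and the choice $\lambda=\infty$ is always valid. Adaptation to $\lambda$, jumps and microstructure noise are not treated here.

## Appendix A. Proofs

Constants $c,C>0$ may change from line to line, and $\|\cdot\|_q$ is the norm of $L^q(P)$. Time integrals are over $[-T,0]$ unless indicated. Put $M(y)=\int_{-T}^y\sigma\,dW$. For $x\in[t_i,t_{i+1})$, write $x^+=t_{i+1}$.

**Lemma A.1.** *For every grid and every Lipschitz function $F$,*
$$\sum_iF(t_i)\delta_i(p)=M^\phi(F)+D(F),\qquad M^\phi(F)=\int F(\phi(y))\,dM(y),\quad D(F)=\int(Fb+F'\xi)\,dx, \tag{3}$$
*with $\phi(y)=y$ and $\xi(x)=p(x)-p(x^+)$.*

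*Suppose that (H.2) holds and that the grid has mesh at most $\rho$ and look-ahead $\lambda$. Then (3) also holds with a predictable $\phi$ and a process $\xi$, neither depending on $F$, such that*
$$0\le y-\phi(y)\le2\rho,\qquad \sup_x\|\xi(x)\|_2\le C(\sqrt\mu+\rho).$$

**Proof.** Pathwise integration by parts gives
$$\int_{t_i}^{t_{i+1}}(F-F(t_i))\,dp=\int_{t_i}^{t_{i+1}}F'(x)\,(p(t_{i+1})-p(x))\,dx .$$
Summing over $i$ proves the first claim. If $\lambda\ge\rho$, the same $\phi$ and $\xi$ prove the second, by Doob's inequality on $[x,x+\rho]$.

Let $\lambda<\rho$. Define the stopping times $\tau_0=-T$ and $\tau_i=(t_i+\lambda)\wedge0$ for $i\ge1$. Put $\phi=t_i$ on $(\tau_i,\tau_{i+1}]$. If this interval is nonempty and $i\ge1$, then $t_i=\tau_i-\lambda$. So $\phi$ is predictable, and $0\le y-\phi(y)\le\rho+\lambda$.

Since $\tau_0=t_0$ and $\tau_n=t_n$, summation by parts gives
$$\sum_iF(t_i)\delta_i(M)=M^\phi(F)+\sum_i\big(F(t_{i+1})-F(t_i)\big)\big(M(\tau_{i+1})-M(t_{i+1})\big).$$
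Applying the first identity to the drift, we obtain (3) with
$$\xi(x)=M((x^++\lambda)\wedge0)-M(x^+)-\int_x^{x^+}b(y)\,dy .$$

The last integral is at most $L\rho$ in modulus. The martingale increment vanishes if $\lambda=0$. Otherwise it is bounded by the largest oscillation of $M$ over $\lceil\rho/\lambda\rceil+1$ deterministic intervals of length at most $2\lambda$. By the exponential martingale inequality, each oscillation exceeds $z$ with probability at most $2e^{-z^2/(16L^2\lambda)}$. A union bound shows that the maximum has second moment at most $C\lambda\log(e\rho/\lambda)$. ∎

We use one decomposition throughout. Let $f(x)=e^{ax}$, let $g$ be Lipschitz, and put
$$F_s(x)=f(x)e^{\mathrm isx},\qquad G_s(y)=g(y)e^{-\mathrm isy},$$
$$K(x,y)=\frac1{2R}\int_{-R}^RF_s(x)G_s(y)\,ds=f(x)g(y)\varphi(R(x-y)).$$
By (3),
$$B:=\sum_{i,j}K(t_i,t_j)\delta_i(p)\delta_j(p)=\frac1{2R}\int_{-R}^R(M^\phi+D)(F_s)\,(M^\phi+D)(G_s)\,ds. \tag{4}$$
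The choice $g(y)=e^{(a-\mathrm iv)y}$ gives $B=B_R^{\mathcal G}(v)$. The choice $g(y)=e^{ay}u_h(t-y)$ gives $B=\widehat\sigma_a^2(t)$.

Set $\bar K(x,y)=K(x,y)+K(y,x)$. Itô's product formula and the stochastic Fubini theorem yield
$$\frac1{2R}\int_{-R}^RM^\phi(F_s)M^\phi(G_s)\,ds=\int(fg)(\phi(y))\,\sigma^2(y)\,dy+N^\phi, \tag{5}$$
where
$$N^\phi=\int Y_y^\phi(\phi(y))\,dM(y),\qquad Y_y^\phi(z)=\int_{-T}^y\bar K(\phi(x),z)\,dM(x).$$
The integral over $s$ defines a version of $Y_y^\phi(z)$ that is Lipschitz in $z$. We omit the superscript when $\phi$ is the identity. In particular, $N$ does not depend on the grid.

**Proof of Theorem 2.1.** (i) Use (4)–(5) with $\phi(y)=y$ and $g(y)=e^{(a-\mathrm iv)y}$. The first term on the right of (5) is $\Lambda_T(v)$, and (H.1) gives $E|\Lambda_T(v)-\Lambda_\infty(v)|\le Ce^{-aT}$.

By the Burkholder–Davis–Gundy inequality and Young's convolution inequality,
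$$E\int e^{-4ay}|Y_y(y)|^4dy\le CE\int\Big(\int\varphi^2(R(x-y))\sigma_a^2(x)\,dx\Big)^2dy\le\frac C{R^2}E\int\sigma_a^4(x)\,dx .$$
The Cauchy–Schwarz inequality then gives $E|N|^2=E\int|Y_y(y)|^2\sigma^2(y)\,dy\le C/R$.

Write $|H|_R^2=(2R)^{-1}\int_{-R}^R|H(s)|^2ds$. The Itô isometry gives $E|M(F_\cdot)|_R^2\le C$. For every grid of mesh at most $\rho$,
$$|\xi(x)|\le\xi^*(x):=\sup_{x\le y\le(x+\rho)\wedge0}|p(y)-p(x)| .$$
Since $F_s'=(a+\mathrm is)F_s$, Plancherel's theorem implies
$$\sup_{\mathcal G}|D(F_\cdot)|_R^2\le C\int e^{2ax}\big(R^{-1}b^2(x)+R\,\xi^*(x)^2\big)\,dx .$$
Doob's inequality gives $E\xi^*(x)^2\le C\int_x^{(x+\rho)\wedge0}E(\sigma^2+b^2)\,dy$. So the right side has expectation at most $C(R^{-1}+R\rho)$.

The same estimates hold for $G_s$, and no constant depends on $T$. By Cauchy–Schwarz, the three terms of (4) that contain $D$ have expected supremum at most $C(R^{-1/2}+\sqrt{R\rho})$.

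(ii) Pass to a subsequence on which $R\rho\ge\theta$, where $\theta>0$ is as small as needed below. Divide $[-1,0]$ into equal cells $I=[x_I,x_I+\ell]$ with $\theta/2\le R\ell\le\theta$.

Let $B_*=|M(F_\cdot)|_R^2$, which tends to $\Lambda_\infty(0)$ in probability by the proof of (i). Put $Z(x)=\int\partial_xK(x,y)\,dW(y)$. Dropping the nonnegative term $|D(F_\cdot)|_R^2$ from (4) gives
$$B_R^{\mathcal G}(0)\ge B_*+2\int\xi(x)Z(x)\,dx .$$
Define
$$X_I=\int_I\big(W(x)-W(x_I+\ell)\big)Z(x)\,dx .$$
Choose a grid that contains all cell endpoints, has no point inside the cells with $X_I>0$, and is arbitrarily fine elsewhere. Its mesh is at most $\rho$, so
$$\sup_{\mathcal G}B_R^{\mathcal G}(0)\ge B_*+2\sum_IX_I^+ .$$

For $x,x'\in[-1,0]$ and large $R$, the formula for $K$ gives
$$c\sqrt R\le\|Z(x)\|_2\le C\sqrt R,\qquad\|Z(x)-Z(x')\|_2\le CR^{3/2}|x-x'|,\qquad|\partial_xK|\le CR .$$
The Gaussian variable $S_I=\int_I(W(x)-W(x_I+\ell))\,dx$ has variance $\ell^3/3$. Its correlation with $Z(x_I)$ is at most $C\sqrt\theta$ in modulus. For small $\theta$ it follows that $E(S_IZ(x_I))^+\ge c\sqrt R\,\ell^{3/2}$. Also $E|X_I-S_IZ(x_I)|\le C\theta\sqrt R\,\ell^{3/2}$.

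Thus, for small $\theta$,
$$EX_I^+\ge c\sqrt R\,\ell^{3/2},\qquad \|X_I\|_2\le C\sqrt R\,\ell^{3/2}.$$
So $\sum_IX_I^+$ has mean at least $c\sqrt\theta$ and $L^2$ norm at most $C\sqrt\theta$. By the Paley–Zygmund inequality, it exceeds a positive constant with probability bounded away from zero. ∎

**Proposition A.2.** *Assume (H.2) and (2), with $h\le T$. Let the grid have mesh at most $\rho$ and look-ahead $\lambda$. Suppose that $|g|\le C/h$, $|g'|\le C/h^2$, and that $g$ vanishes outside an interval of length at most $2h$. Then*
$$B=\int fg\,\sigma^2dy+N+\mathcal E,\qquad \|N\|_2\le\frac C{\sqrt{Rh}},$$
$$E|\mathcal E|\le C\Big(\frac{R\rho}{\sqrt{Rh}}+\frac1{\sqrt R}+\sqrt{R\mu}+R\mu\log R\Big).$$

**Proof.** Take $\phi$ and $\xi$ from the second part of Lemma A.1. Let $J$ be the $2h$-neighbourhood of the interval supporting $g$, and put
$$\Psi(x,y)=\frac{\mathbf 1_J(y)}{h(1+R|x-y|)} .$$
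The functions $\varphi,\varphi',\varphi''$ are bounded by $C/(1+|x|)$, and $\rho\le1/R\le h$. Hence, for $k,l\in\{0,1\}$ and almost everywhere,
$$|\partial_x^k\partial_y^lK(x',y')|\le CR^{k+l}\Psi(x,y)\quad\text{if }|x'-x|\vee|y'-y|\le2\rho. \tag{6}$$
The required integrals of $\Psi$ are in Lemma B.1. Put $\bar\Psi(x,y)=\Psi(x,y)+\Psi(y,x)$.

*Diagonal term.* Replacing $\phi(y)$ by $y$ in the first term on the right of (5) costs at most $C\rho/h\le CR\rho/\sqrt{Rh}$.

*Martingale term.* Two applications of the isometry give $\|N\|_2\le C\|\Psi\|_{L^2}\le C/\sqrt{Rh}$. Moreover,
$$|Y_y^\phi(\phi(y))-Y_y(y)|\le\int_{(y-2\rho)\vee(-T)}^y|\partial_zY_y^\phi(z)|\,dz+|Y_y^\phi(y)-Y_y(y)| .$$
For deterministic $y$ and $z$, the terms on the right are Itô integrals with predictable integrands. By (6) and Minkowski's inequality, the right side has $L^2(P)$ norm at most $CR\rho\,\|\bar\Psi(\cdot,y)\|_{L^2}$. Therefore $\|N^\phi-N\|_2\le CR\rho/\sqrt{Rh}$.

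*Terms containing $D$ once.* One of these terms is
$$\int\Big[b(x)\,M^\phi\big(K(x,\cdot)\big)+\xi(x)\,M^\phi\big(\partial_xK(x,\cdot)\big)\Big]dx .$$
Lemma A.1 and $R\rho\le1$ give $\|b(x)\|_2+R\|\xi(x)\|_2\le C(1+R\sqrt\mu)$. By Cauchy–Schwarz, which needs no independence between $\xi$ and $M$, the expected modulus of the term is at most
$$C(1+R\sqrt\mu)\int\|\Psi(x,\cdot)\|_{L^2}\,dx\le C(R^{-1/2}+\sqrt{R\mu}).$$
The other term has the same bound, using $\int\|\Psi(\cdot,y)\|_{L^2}\,dy$.

*Term containing $D$ twice.* By (6), its expected modulus is at most
$$C(1+R\sqrt\mu)^2\|\Psi\|_{L^1}\le C(R^{-1}+R\mu)\log R .$$
Since $R^{-1}\log R\le CR^{-1/2}$, the result follows. ∎

**Proof of Theorem 3.2.** Write $r=r(\mu)$. The stated tuning gives
$$R\rho\le1,\qquad Rh=r^{-2},\qquad R\mu\le r^2,\qquad h^\beta=r .$$
As $\rho\to0$, we have $r\to0$ uniformly in $\lambda$. So for small $\rho$, condition (2) holds and $[t-h,t+h]\subset[-T,0]$. By (H.2)–(H.3),
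$$E\Big|\int u_h(t-y)\sigma_a^2(y)\,dy-\sigma_a^2(t)\Big|\le Ch^\beta .$$
Proposition A.2 now bounds the total error by $C(r+r^2\log(1/r))\le Cr$.

For the transform, apply the proposition with $h=T$ and $g(y)=e^{(a-\mathrm iv)y}$. Here $R\rho\le1$, $R^{-1/2}=r_0(\mu)$ and $R\mu\le r_0(\mu)^2$, which gives the claim. ∎

**Proof of Theorem 3.3.** We compare two models with $b=0$, $p(-T)=0$ and volatilities
$$\sigma_0=1,\qquad\sigma_1=1+\gamma,\qquad\gamma(y)=\epsilon\,(1-|y-t_*|/h)^+,\qquad0<\epsilon\le1 .$$
For spot volatility take $t_*=t$. For the transform take $t_*=-T/2$ and the fixed width $h=\min\{T/4,1/(1+|v|)\}$.

In both cases, the two values of the target differ by some $\Delta\ge c\epsilon$. For the transform this uses $\cos(v(y-t_*))\ge\cos1$ on the support of $\gamma$. Both models satisfy (H.2)–(H.3) if $4\epsilon\le Lh^\beta$. Below, $c_1$ is a sufficiently small constant.

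*Step 1: the term in $\rho$.* This step is classical. Use the deterministic equispaced grid with $\lceil T/\rho\rceil$ intervals. The returns are independent Gaussian variables, and the Kullback–Leibler divergence between the models is at most $C\epsilon^2(h/\rho+1)$.

For spot volatility take $h=\rho^{1/(2\beta+1)}$ and $\epsilon=c_1h^\beta$. For the transform take $\epsilon=c_1\sqrt\rho$. By Pinsker's inequality the total variation distance is at most $1/2$. Any estimator therefore errs by at least $\Delta/2$, with probability at least $1/4$, in one of the two models.

*Step 2: the term in $\underline\mu$.* Assume $\lambda>0$. Work with a Brownian motion $W$ started at $W(-T)=0$ and its augmented filtration. Take $\widetilde W$, the windows and $w^2\asymp\underline\mu$ from Lemma B.3.

For spot volatility take $h=\underline\mu^{1/(4\beta+1)}$ and $\epsilon=c_1h^\beta$. For the transform take $\epsilon=c_1\underline\mu^{1/4}$. For small $\rho$, Lemma B.2 gives an adapted process $\eta=\int\gamma\,dW+\int m\,dy$ with
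$$|\eta|<w,\qquad\eta(0)=0,\qquad E\int m^2dy\le\frac{3\epsilon^4h}{w^2}+\frac{w^2}h\le\frac1{128}.$$

Let $\zeta$ be the first time at which $\int_{-T}^{\cdot}m^2dy$ reaches $1/16$, with $\zeta=\infty$ if it never does. Then $P(\zeta<\infty)\le1/8$. Put $\vartheta=m\mathbf 1_{[-T,\zeta]}/\sigma_1$ and
$$X(y)=\int_{-T}^y\sigma_1\,(dW+\vartheta\,dx),\qquad\frac{dQ}{dP}=\exp\Big(-\int\vartheta\,dW-\frac12\int\vartheta^2dx\Big).$$
Since $\int\vartheta^2dx\le1/16$, Girsanov's theorem applies. Under $Q$, the process $X$ has volatility $\sigma_1$ and no drift. The divergence of $P$ from $Q$ is at most $1/32$, so their total variation distance is at most $1/8$. On $\{\zeta=\infty\}$ we have $X=W+\eta$.

Define the grid as follows. In each closed window take the first time at which $\widetilde W=X$, or the right endpoint if there is none. Add $-T$ and $0$, and remove repetitions. The mesh is always at most $\rho$.

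The part of the grid in $[-T,s]$ is determined by $(\widetilde W,X)$ on $[-T,s]$. By Lemma B.3(b), the grid therefore has look-ahead $\lambda$ both in the filtration of $W$ and in that of $\widetilde W$. We obtain two members of $\mathcal M(\rho,\lambda)$:

- Model 0 has price $\widetilde W$, measure $P$ and the augmented filtration of $\widetilde W$.
- Model 1 has price $X$, measure $Q$ and the augmented filtration of $W$.

Let $A$ be the intersection of $\{\zeta=\infty\}$ with the event in Lemma B.3(c). Then $P(A)\ge3/4$. On $A$, the continuous function
$$\widetilde W-X=(\widetilde W-W)-\eta$$
changes sign in every window, and it vanishes at $-T$ and $0$. The data of the two models are therefore identical on $A$.

Let $E_j$ be the event that $\widehat\theta$, computed from the data of Model $j$, misses the target of that model by at least $\Delta/2$. Then $A\cap E_1^c\subset E_0$, so
$$P(E_0)\ge P(E_1^c)-\tfrac14\ge Q(E_1^c)-\tfrac38 .$$
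Hence $P(E_0)+Q(E_1)\ge5/8$, and one of the two probabilities exceeds $1/4$. Taking the larger of the separations in Steps 1 and 2 proves the theorem. ∎

**Proof of Theorem 3.5.** Truncate $\sigma$ and $b$ at $\pm L$, keeping the same grids. This leaves the data unchanged on an event whose probability tends to one as $L\to\infty$. We may thus assume (H.2) when studying $N$ and $\mathcal E$.

The smoothing error is at most $\omega(h)$. Also $h\to0$ and (2) imply $R\to\infty$ and $Rh\to\infty$. Part (i) follows from Proposition A.2.

For (ii), the inequality $\log R\le\sqrt{Rh}$ gives
$$\sqrt{Rh}\,E|\mathcal E|\le C\big(R\rho+\sqrt h+\sqrt{R^2h\mu}+R^2h\mu\big)\to0 .$$
It remains to study $N$. Let $I=[t-2h,t+2h]$, $k=\frac12\bar K\mathbf 1_{I\times I}$ and
$$N_0=2\iint_{x<y}k(x,y)\,dW(x)\,dW(y).$$

Outside $I\times I$, the kernel $\bar K$ vanishes unless $|x-y|\ge h$. Its $L^2$ norm there is $O((Rh)^{-1})$. Inside $I\times I$, replace each factor $\sigma$ by $\sigma(t-2h)$. The isometry and the Burkholder–Davis–Gundy inequality give
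$$\sqrt{Rh}\,\|N-\sigma^2(t-2h)N_0\|_2\le\frac C{\sqrt{Rh}}+C\sup_{y\in I}\|\sigma(y)-\sigma(t-2h)\|_4\to0 .$$

Substitute $y=t+hz$ and $x=y+z'/R$. Dominated convergence yields
$$Rh\,\|k\|_{L^2}^2\to e^{4at}\int_{-1}^1(1-|z|)^2dz\int_{\mathbb R}\varphi^2(z')\,dz'=\frac{2\pi}3e^{4at}.$$

Let $\kappa_j$ be the eigenvalues of the symmetric kernel $k$. Then $N_0=\sum_j\kappa_j(U_j^2-1)$, with independent standard normal $U_j$. Convolution with $\varphi(R\,\cdot)$ has operator norm $\pi/R$ on $L^2(\mathbb R)$. Thus $\max_j|\kappa_j|\le C/(Rh)=o(\|k\|_{L^2})$. Lyapunov's theorem gives
$$\sqrt{Rh}\,N_0\to\mathcal N\big(0,\tfrac{4\pi}3e^{4at}\big).$$

To see that the convergence is stable, let $V$ be any bounded random variable. Since $N_0$ is a function of the increments of $W$, we may replace $V$ by its conditional expectation given those increments. This can be approximated in $L^1$ by functions of the increments outside a neighbourhood of $t$. Each such function is independent of $N_0$ for small $h$.

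The limit is therefore stable and independent of the original $\sigma$-field. Since $\sigma^2(t-2h)\to\sigma^2(t)$ almost surely, (ii) follows. ∎

## Appendix B. Auxiliary lemmas

**Lemma B.1.** *Under (2), with $h\le T$, the function $\Psi$ on $[-T,0]^2$ satisfies*
$$\|\Psi\|_{L^2}\le\frac C{\sqrt{Rh}},\qquad\|\Psi\|_{L^1}\le\frac{C\log R}R,\qquad\int\|\Psi(\cdot,y)\|_{L^2}\,dy+\int\|\Psi(x,\cdot)\|_{L^2}\,dx\le\frac C{\sqrt R}.$$

**Proof.** We have $|J|\le6h$, together with
$$\int_{\mathbb R}\frac{dz}{(1+R|z|)^2}=\frac2R,\qquad\int_{-T}^T\frac{dz}{1+R|z|}\le\frac{C\log R}R .$$
These give every bound except the one for $\int\|\Psi(x,\cdot)\|_{L^2}\,dx$.

Let $d$ be the distance from $x$ to $J$. If $d\le h$, then $\|\Psi(x,\cdot)\|_{L^2}\le C/(h\sqrt R)$. If $d>h$, then $\|\Psi(x,\cdot)\|_{L^2}\le C/(Rd\sqrt h)$. Integration gives
$$\frac C{\sqrt R}+\frac{C\log(eT/h)}{R\sqrt h}.$$
Finally, $\log(eT/h)\le C\log R\le C\sqrt{Rh}$ by (2). ∎

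**Lemma B.2.** *Let $\gamma(y)=\epsilon(1-|y-t_*|/h)^+$, where $[t_*-h,t_*+2h]\subset[-T,0]$, and let $w>0$. There is a process*
$$\eta(y)=\int_{-T}^y\gamma\,dW+\int_{-T}^ym\,dx,$$
*with $m$ progressively measurable in the filtration of $W$, such that $|\eta|<w$, $\eta(0)=0$ and*
$$E\int m^2dx\le\frac{3\epsilon^4h}{w^2}+\frac{w^2}h .$$

**Proof.** Let $V(z)=-\log(1-z^2/w^2)$ for $|z|<w$. Then
$$\frac12V''-V'^2=\frac{w^2-3z^2}{(w^2-z^2)^2}\le\frac1{w^2}-\frac14V'^2 .$$
On $[-T,t_*+h]$, solve
$$d\eta=\gamma\,dW-\gamma^2V'(\eta)\,dy,\qquad\eta(-T)=0 .$$
The drift is locally Lipschitz, so a strong solution exists until $\eta$ leaves $(-w,w)$.

Let $\zeta_k$ be the first time at which $V(\eta)=k$. Itô's formula gives
$$k\,P(\zeta_k\le t_*+h)+\frac14E\int_{-T}^{\zeta_k\wedge(t_*+h)}\gamma^2V'(\eta)^2dy\le\frac1{w^2}\int\gamma^2dy=\frac{2\epsilon^2h}{3w^2}.$$
Letting $k\to\infty$ shows that $\eta$ never leaves $(-w,w)$. Since $\gamma\le\epsilon$, it also shows that $E\int\gamma^4V'(\eta)^2dy\le3\epsilon^4h/w^2$.

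On $[t_*+h,t_*+2h]$ take $m=-\eta(t_*+h)/h$, and take $m=0$ afterwards. This returns $\eta$ to zero and adds at most $w^2/h$ to $\int m^2dx$. ∎

**Lemma B.3.** *Let $W(-T)=0$ and $\lambda>0$, and let $\rho$ be small. Divide $[-T,0]$ into $k=\lceil2T/\rho\rceil$ equal windows. There are a Brownian motion $\widetilde W$ and a number $w$, with $c\underline\mu\le w^2\le C\underline\mu$, such that:*

*(a) $\widetilde W=W$ at $-T$ and at $0$;*

*(b) for every $s$, each of the two paths on $[-T,s]$ is almost surely a measurable function of the other on $[-T,(s+\lambda)\wedge0]$;*

*(c) with probability at least $7/8$, $\widetilde W-W$ takes both values $w$ and $-w$ in every window.*

**Proof.** We may replace $\lambda$ by $\lambda\wedge\rho$. Split each window into $q=\lceil T/(k\lambda)\rceil$ blocks of length $\ell=T/(kq)$. Then $\ell\le\lambda$, $\ell\asymp\lambda$ and $q\asymp\rho/\lambda$.

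Let $\Phi$ be the standard normal distribution function. For $u\ne0$, define
$$S(u)=\Phi^{-1}\big(\Phi(u)-\tfrac12\operatorname{sign}u\big).$$
This is an involution that preserves the standard normal law. The numbers $u$ and $S(u)$ have opposite signs, and the interval between them has Gaussian mass $1/2$. Consequently,
$$|S(u)-u|\ge1\vee|u| .$$

On a block $[x,x+\ell]$, set
$$U=\sqrt{\frac2\ell}\int_x^{x+\ell}\cos\frac{2\pi(y-x)}\ell\,dW(y),\qquad
\widetilde W(y)=W(y)+(S(U)-U)\frac{\sqrt{2\ell}}{2\pi}\sin\frac{2\pi(y-x)}\ell .$$
The variables $U$ of the different blocks are coefficients of the white noise $dW$ along orthonormal functions. They are independent standard normal variables, independent of the orthogonal component of $dW$. The construction replaces each $U$ by $S(U)$, so $\widetilde W$ is a Brownian motion.

The two paths agree at block endpoints, which gives (a). The same formula, applied block by block to $\widetilde W$, recovers $W$, which gives (b). Within a block, $\widetilde W-W$ takes every value of modulus at most $\frac15\sqrt\ell\,(1\vee|U|)$.

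If $\lambda>\rho/\log^2(1/\rho)$, take $w=\frac15\sqrt\ell$. Then $w^2\asymp\lambda=\underline\mu$, and (c) holds with probability one.

Otherwise take $w=\frac15\sqrt{\frac12\ell\log q}$, so that $w^2\asymp\mu=\underline\mu$. We have $P(U^2\ge\frac12\log q)\ge cq^{-1/3}$. The probability that some window contains no block with $U^2\ge\frac12\log q$ is therefore at most $k\exp(-cq^{2/3})$. Since $q\ge c\log^2(1/\rho)$, this tends to zero uniformly in $\lambda$. ∎
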